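# EXPONENTIAL LOWER BOUNDS FOR POTENTIAL REDUCTION ON NONCONVEX QUADRATIC PROGRAMS WITH NONSINGULAR NEWTON SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence proof for the potential-reduction algorithm of Liang, Ma and Qian uses convexity only to keep the Newton systems nonsingular and the iterates bounded. We show that these two properties give no polynomial iteration bound. We construct nonconvex quadratic programs in $n$ variables, of polynomial bit size, whose Newton matrix is positive definite on a wide neighborhood of the central path of any prescribed fixed width. Started on the path, the algorithm converges but needs $2^{\Omega(n)}$ iterations to halve the gap, if the potential weight is $n+O(1)$ and the centering parameters are bounded away from one. The bound holds for every line search that does not increase the potential, and is $2^{\Omega(\sqrt n)}$ for the weight $n+\sqrt n$. A second example has six variables and a positive definite Newton matrix at every interior point. From an off-center start, it gives a bound exponential in the bit size for every fixed weight, if the centering parameters are bounded away from zero.

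**Key words:** potential-reduction interior-point algorithm, nonconvex quadratic programming, iteration complexity, lower bounds

## INTRODUCTION

We study the quadratic program

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t. } x\ge0, \tag{1}$$

where $Q$ is a symmetric $n\times n$ matrix that may be indefinite. For positive semidefinite $Q$, with further linear inequalities allowed, Liang, Ma and Qian (2001) proved global convergence of a potential-reduction algorithm, called PR. It applies Armijo's rule along a primal-dual Newton direction. Convexity enters their proof twice: it makes the Newton system nonsingular, and it bounds the iterates. So convergence extends beyond convex problems, as in the general theory of Wang, Monteiro and Pang (1996). We ask whether efficiency extends with it.

For convex problems, Kojima, Mizuno and Yoshise (1991) obtained $O(\sqrt nL)$ iterations, where $L$ is the input size, from the same direction and the potential weight $\gamma=n+\sqrt n$. Polynomial lower bounds for linear programming were given by Todd and Ye (1996), Bertsimas and Luo (1997), and Deza, Nematollahi and Terlaky (2008). The exponential bound of Allamigeon et al. (2018) needs data of exponential bit size. Kojima, Megiddo, Noma and Yoshise (1991) treated complementarity problems with $P_0$-matrices, but a symmetric $P_0$-matrix is positive semidefinite.

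For nonconvex problems, Wächter and Biegler (2000) and Byrd, Marazzi and Nocedal (2004) exhibited Newton iterations that fail to reach a stationary point. Fearnley et al. (2024) proved that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic program is CLS-complete. That is a conditional obstacle, and it concerns exponentially high accuracy. At accuracy $\varepsilon$, trust-region interior methods have bounds polynomial in $1/\varepsilon$ (Ye, 1998; Hinder and Ye, 2018).

We will prove unconditional exponential lower bounds for merely halving the gap, on problems that have a single KKT point and on which PR converges.

- Theorem 2 starts exactly on the central path, with a Newton matrix that is positive definite on a wide neighborhood. For centering parameters bounded away from one, it gives $2^{\Omega(n)}$ iterations if $\gamma=n+O(1)$, and $2^{\Omega(\sqrt n)}$ if $\gamma=n+\sqrt n$.
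- Theorem 3 shows that the direction is responsible. For $\gamma\ge n+1$, the same level set of the potential contains a path with $O(n^{1/3})$ segments that halves the gap.
- Theorem 4 has fixed dimension, any weight, and positive definiteness at all interior points. It needs centering parameters bounded away from zero and a start off the path.

Two devices are borrowed. Geometrically decreasing weights make one objective function evaluate a chain of gates, as in Krentel (1990) and Fearnley et al. (2024). Doubling a path by repeated folding goes back to Klee and Minty (1972).

Throughout, $e_n$ is the vector of ones, and $X$, $U$ are the diagonal matrices formed from $x$, $u$. Components of a vector are often indexed by the name of the corresponding variable.

## THE POTENTIAL-REDUCTION ALGORITHM WITHOUT CONVEXITY

Put

$$u=Qx+c,\quad w=Xu,\quad g=x^Tu,\quad \mu=g/n,\quad \Omega^0=\{x: x>0,\ u>0\}.$$

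The KKT conditions are $x\ge0$, $u\ge0$, $g=0$. We call $g$ the gap. The central path consists of the points of $\Omega^0$ with $w=\mu e_n$. For $\gamma=n+\nu$ with $\nu>0$, the potential of Tanabe (1988) and Todd and Ye (1990) is

$$p(x)=\gamma\log g-\sum_i\log w_i=\gamma\log n+\nu\log\mu+\sum_i\psi(w_i/\mu), \tag{2}$$

where $\psi(v)=v-1-\log v\ge0$. The Newton direction $d$ with centering parameter $\sigma\in[0,1]$ solves

$$XH(x)d=\sigma\mu e_n-w,\qquad H(x)=Q+X^{-1}U. \tag{3}$$

We call $H$ the Newton matrix. After a step $s=\lambda d$, the products at $x^+=x+s$ are

$$w_i^+=(1-\lambda)w_i+\lambda\sigma\mu+s_i(Qs)_i. \tag{4}$$

**ALGORITHM PR** (Liang et al., 2001)

1. Fix $\alpha,\rho\in(0,1)$, $\beta>0$, $\bar\sigma\in[0,1)$ and $x^0\in\Omega^0$.
2. At $x^k$, choose $\sigma_k\in[0,\bar\sigma]$ and compute $d^k$ from (3).
3. Take the largest $\lambda_k\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which $x^{k+1}=x^k+\lambda_kd^k$ lies in $\Omega^0$ and $p(x^{k+1})\le p(x^k)-\alpha\lambda_k(1-\sigma_k)\nu$. Repeat from Step 2.

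Their experiments use $\nu=10$ and $\sigma_0=\bar\sigma=1/2$, and divide $\sigma_k$ by ten after each step with $\lambda_k\ge1$. The first lemma records what their convergence argument needs.

**Lemma 1** Let $B\subset\Omega^0$ be bounded and closed relative to $\Omega^0$, and let $H$ be nonsingular on $B$. Then an iteration of PR is well defined at every point of $B$. If all iterates lie in $B$, then $g(x^k)\to0$.

**Proof** By (3) and the inequality $\mu\sum_i1/w_i\ge n$,

$$\nabla p^Td=-\gamma(1-\sigma)+n-\sigma\mu\sum_i1/w_i\le-(1-\sigma)\nu .$$

So Step 3 terminates. For $\delta>0$, the set $\{x\in B:g\ge\delta,\ p\le p(x^0)\}$ is compact, because (2) bounds all $w_i$ away from zero on it. The directions are bounded on this set, so by Taylor's theorem the accepted step lengths are bounded below. Each visit therefore lowers $p$ by a fixed amount. Since $p$ is bounded below on the set, there are finitely many visits. ∎

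The second lemma combines ordinary convexity with the convexity of posynomials in logarithmic variables (Duffin et al., 1967).

**Lemma 2** Let $Q=Q_0+Q_1$, where $Q_0$ is positive semidefinite and $Q_1$ is symmetric with nonnegative entries. If $x>0$ and $Q_0x+c>0$, then $H(x)$ is positive definite.

**Proof** For $v=Xy\ne0$,

$$v^THv=v^TQ_0v+\sum_ix_i(Q_0x+c)_iy_i^2+\tfrac12\sum_{i,l}(Q_1)_{il}x_ix_l(y_i+y_l)^2>0.\qquad ∎$$

## THE EXAMPLE

On the central path, a term $ab$ in the objective fixes the product $ab\approx\mu$ and leaves the ratio $b/a$ free. An arbitrarily small multiple of $Fa+Gb$ then fixes $b/a\approx F/G$. We chain such pairs so that the last ratio oscillates exponentially often.

Let $D\ge1$ and $R\ge2$ be integers, and let $\bar\nu\ge1$. Let $\omega$ be a sufficiently small absolute constant with $1/\omega$ an integer. In the analytic estimates of this section and the next, the constants in $O(\cdot)$ do not depend on $\omega,D,R,\bar\nu$ or the iteration number, and $\omega$ is fixed after them. Put

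$$\epsilon=\omega/R,\qquad\theta=\omega\epsilon,\qquad T=200/\epsilon,\qquad J=1+(D+1)(T+1),$$

$$M=\lceil30\bar\nu/\theta^2\rceil,\qquad n=M(3J+1),\qquad\eta=\theta^4/n .$$

There are three kinds of variables:

- $t_1,\dots,t_M$;
- $h_1,\dots,h_{MJ}$, whose mean is denoted by $h$;
- $M$ identical chains, each with variables $a_1,b_1,\dots,a_J,b_J$.

The pair $(a_j,b_j)$ is stage $j$ of its chain. Stage 1 is the input. It is followed by $D+1$ blocks, each consisting of $T$ amplifiers and then one fold. Each stage has two affine functions:

| Stage $j$ | $F_j$ | $G_j$ |
|---|---|---|
| input | $1$ | $h$ |
| amplifier | $b_{j-1}+\epsilon(a_{j-1}+1-8h)$ | $a_{j-1}+\epsilon(b_{j-1}+1-8h)$ |
| fold | $4a_{j-1}+3b_{j-1}$ | $b_{j-1}+6h$ |

The objective function is

$$f=\sum_it_i+\frac{\kappa_0}2\sum_ih_i^2+\sum_{\text{chains}}\sum_{j=1}^J\Big\{\kappa_ja_jb_j+\eta^j\Big(F_ja_j+G_jb_j+\frac\theta2(a_j^2+b_j^2)\Big)\Big\}, \tag{5}$$

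with the coefficients $\kappa_j$ chosen below. Differentiation gives $u_{t_i}=1$ and

$$\begin{aligned}u_{a_j}&=\kappa_jb_j+\eta^j(F_j+\theta a_j+\eta P_j),\\ u_{b_j}&=\kappa_ja_j+\eta^j(G_j+\theta b_j+\eta P'_j),\\ u_{h_i}&=\kappa_0h_i+\frac1{MJ}\sum_{\text{chains}}\sum_j\eta^j\,(a_j\,\partial_hF_j+b_j\,\partial_hG_j).\end{aligned} \tag{6}$$

Here $(P_j,P_j')$ equals $(\epsilon a_{j+1}+b_{j+1},\ a_{j+1}+\epsilon b_{j+1})$ before an amplifier, $(4a_{j+1},\ 3a_{j+1}+b_{j+1})$ before a fold, and $(0,0)$ for $j=J$.

At $x=e_n$ we have $F_j=G_j$ and $P_j=P_j'$. We can therefore define $\kappa_0,\dots,\kappa_J$ by the requirement $u(e_n)=e_n$. Then every $\kappa_j=1+O(\eta)$, and $e_n$ lies on the central path with $\mu=1$. The entries of $c$ are 1 for the $t_i$ and lie in $[0,\eta]$ otherwise.

We call a point *symmetric* if all $t_i$ have a common value $t$, all $h_i$ equal $h$, and all chains agree. The function $f$ is invariant under the corresponding permutations. Hence, at a symmetric point where $H$ is nonsingular, the unique solution of (3) is symmetric. We also write

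$$\mathcal N=\{x\in\Omega^0:\ |w_i-\mu|\le\theta\mu\ \text{ for all }i\}.$$

**Theorem 1** Problem (1) with objective (5) has $n\le C\bar\nu R^3D$ variables, where $C$ is an absolute constant, and rational data with $O(n\log n)$ bits per entry. Moreover:

(i) the origin is its global minimizer and its only KKT point;

(ii) $H$ is positive definite at every $x\in\Omega^0$ with $\min_iw_i\ge\mu/R$ or $\mu\le1/512$;

(iii) if $0<\nu\le\bar\nu$, then PR started at $e_n$ is well defined and converges to the origin.

**Proof** The size bounds follow from the definitions and $\theta^{-2}\le n$.

Let $Q_1$ be the Hessian of the sum of all terms $\kappa_ja_jb_j$, let $Q_0=Q-Q_1$, and put

$$S(x)=\sum_ih_i^2+\theta\sum_{\text{chains}}\sum_j\eta^j(a_j^2+b_j^2).$$

Each cross term of $x^TQ_0x$ is a bounded multiple of $\eta^jvv'$, where $v'$ belongs to stage $j$, and $v$ is $h$ or belongs to stage $j-1$. Each stage has boundedly many such terms, and

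$$2\eta^j|vv'|\le\sqrt\eta\,(\eta^{j-1}v^2+\eta^jv'^2),\qquad MJh^2\le\sum_ih_i^2 .$$

Thus $x^TQ_0x=(1+O(\sqrt\eta/\theta))S(x)\ge S(x)/2$ for all $x$, and $Q_0$ is positive semidefinite. For $x\ge0$ we obtain

$$f(x)\ge0,\qquad g(x)\ge\sum_it_i+S(x)/2. \tag{7}$$

This proves (i). Since $n\le4MJ$, it also gives

$$h^2\le8\mu,\qquad \eta^{j/2}\max(a_j,b_j)\le\sqrt{2n\mu/\theta}. \tag{8}$$

For (ii), the $t_i$- and $h_i$-components of $Q_0x+c$ equal those of $u$ and are positive. By (6) and Lemma 2, it remains to show that all $F_j,G_j\ge0$. Only amplifiers are in question. If $\mu\le1/512$, then $8h\le1$ by (8), which suffices.

Now let $\mu>1/512$ and $\min_iw_i\ge\mu/R$. By (6) and (8),

$$u_{b_j}=\kappa_ja_j+O\big(\sqrt{\eta n\mu/\theta}\big)\le2a_j+\theta\sqrt\mu .$$

Since $b_ju_{b_j}\ge\mu/R$, the arithmetic-geometric mean inequality gives

$$b_j+\epsilon\big(a_j+\theta\sqrt\mu/2\big)\ge\sqrt{2\epsilon\mu/R}=\epsilon\sqrt{2\mu/\omega}.$$

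If stage $j+1$ is an amplifier, it follows that

$$F_{j+1}\ge\epsilon\sqrt\mu\,\big(\sqrt{2/\omega}-\theta/2-8\sqrt8\big)>0.$$

Using $u_{a_j}$ instead gives $G_{j+1}>0$. This proves (ii).

For (iii), let $B$ be the set of symmetric points of $\Omega^0$ with $p\le p(e_n)$. By (2), on $B$ we have $\sum_i\psi(w_i/\mu)\le\nu\log(1/\mu)$. So $\mu\le1$, and $B$ is bounded by (7). Each product $w_i$ is repeated at least $M$ times. Hence $\mu\ge1/512$ implies $\psi(w_i/\mu)\le7\bar\nu/M<\theta^2/4$, and therefore

$$x\in B,\ \ \mu\ge1/512\quad\Longrightarrow\quad x\in\mathcal N. \tag{9}$$

By (ii), $H$ is nonsingular on $B$, so the iterates remain in $B$. Lemma 1 and (7) complete the proof. ∎

## LOWER BOUND FROM THE CENTRAL PATH

In this section the problem is (5) and $0<\nu\le\bar\nu$. Consider a step $x^+=x+\lambda d\in\Omega^0$, where $\lambda\ge0$ and $d$ solves (3) for some $\sigma\in[0,1]$. We call it *admissible* if one of the following holds:

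(A) $p(x^+)\le p(e_n)$, and either $\lambda\le1$ or $\sigma\le1-R^{-1/2}$;

(B) $\|w^+/\mu^+-e_n\|_2\le1$, $\ \mu^+\le2$ and $\lambda\le1$.

If $R\ge(1-\bar\sigma)^{-2}$, then (A) covers PR started at $e_n$. It also covers every variant whose line search does not increase $p$. Condition (B) covers path-following steps in the Euclidean neighborhood.

We call a point *good* if it is symmetric, lies in $\mathcal N$, and satisfies $1/2<\mu\le2$ and $1/50\le a_j,b_j\le50$ for all $j$. For a symmetric step $s$, let $\|s\|$ be the largest of the numbers $|s_h|,|s_{a_j}|,|s_{b_j}|$. By (6),

$$(Qs)_t=0,\qquad(Qs)_h=s_h+O(\eta\|s\|),\qquad(Qs)_{b_j}=s_{a_j}+O(\eta\|s\|). \tag{10}$$

At a good point, (6) and (8) give $u_h=h+O(\eta)$ and $u_{b_j}=a_j+O(\eta)$. Hence $h^2=\mu+O(\theta)$ and $0.7\le h\le1.5$. By (3), a step from a good point satisfies

$$\begin{aligned}2hs_h&=\lambda(\sigma\mu-w_h)+O(\eta\|s\|),\\ a_js_{b_j}+b_js_{a_j}&=\lambda(\sigma\mu-w_{b_j})+O(\eta\|s\|).\end{aligned} \tag{11}$$

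We first exclude long jumps.

**Lemma 3** An admissible step from a good point has $\lambda\le1$, and it ends at a symmetric point of $\mathcal N$ with $\mu^+\le2$.

**Proof** Symmetry follows from Theorem 1(ii). In case (B), it gives $|w_i^+/\mu^+-1|\le M^{-1/2}\le\theta$, and we are done.

In case (A) we have $\mu^+\le1$. We claim that $|\lambda(\sigma\mu-w_i)|\le1.1\mu$ for all $i$. This is clear if $\lambda\le1$. Otherwise $1-\sigma\ge R^{-1/2}\ge\theta/\omega^2$, so

$$w_i-\sigma\mu=(1-\sigma)\mu\,(1+O(\omega))\quad\text{for all }i. \tag{12}$$

Since $t^+>0$, we have $\lambda(w_t-\sigma\mu)<t\le(1+\theta)\mu$, and the claim follows.

Positivity of $x^+$ bounds every $s_{a_j}$ and $s_{b_j}$ below by $-50$. Together with (11), this gives $\|s\|=O(1+\eta\|s\|)$, so $\|s\|=O(1)$. The first equation of (11) now yields $h^+\ge0.45h-O(\theta)>1/4$. Thus $\mu^+>1/128$ by (8), and $x^+\in\mathcal N$ by (9).

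Suppose that $\lambda>1$. By (11) and (12), $\lambda^2/R=O(s_h^2)$. By (4) and (10),

$$s_h^2=w_h^+-w_t^+-(1-\lambda)(w_h-w_t)+O(\eta)=O(\lambda\theta).$$

Hence $\lambda=O(R\theta)=O(\omega^2)$, a contradiction. ∎

Membership in $\mathcal N$ gives only $w_{a_j}-w_{b_j}=O(\theta)$. The main step of the proof is that Newton iterates obey the exponentially stronger estimate $O(\eta^j\theta)$.

**Lemma 4** Let $x^0=e_n,x^1,\dots,x^K$ be generated by admissible steps, and let $x^0,\dots,x^{K-1}$ be good. Then every point of the segment $[x^{K-1},x^K]$ satisfies, for all $j$,

$$\begin{gathered}1/2\le h\le2,\qquad 1/100\le a_j,b_j\le100,\\ a_jb_j=h^2+O(\theta),\qquad F_ja_j=G_jb_j+O(\theta).\end{gathered} \tag{13}$$

**Proof** By Lemma 3, all $\lambda_k\le1$, and any two products at $x^K$ differ by $O(\theta)$. For a quantity $\phi_k$ attached to step $k$, define

$$[\phi]=\sum_{k<K}\phi_k\prod_{k<l<K}(1-\lambda_l).$$

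The weights are nonnegative, and $[\lambda]\le1$ by telescoping. Subtracting two copies of (4) eliminates $\sigma$. Since $w^0=e_n$, we obtain

$$w_i^K-w_l^K=[\,s_i(Qs)_i-s_l(Qs)_l\,]. \tag{14}$$

Let $E$ be the largest of the numbers $[s_h^2]$, $[s_{a_j}^2]$, $[s_{b_j}^2]$. Then $\eta[\|s\|^2]\le\eta nE=\theta^4E$. Taking $l=t$ in (14) and using (10), we get

$$[s_h^2]=O(\theta+\theta^4E),\qquad[s_{a_j}s_{b_j}]=O(\theta+\theta^4E). \tag{15}$$

At each step, subtraction of the equations (11) gives

$$a_js_{b_j}+b_js_{a_j}=O(|s_h|+\lambda\theta+\eta\|s\|).$$

Insert this in the identity

$$\frac{b_j}{a_j}s_{a_j}^2+\frac{a_j}{b_j}s_{b_j}^2=\frac{(a_js_{b_j}+b_js_{a_j})^2}{a_jb_j}-2s_{a_j}s_{b_j}$$

and apply $[\cdot]$. At good points, $a_j$ and $b_j$ lie between absolute positive constants. So (15) yields $[s_{a_j}^2]+[s_{b_j}^2]=O(\theta+\theta^4E)$. Thus $E=O(\theta+\theta^4E)$, which means

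$$E=O(\theta). \tag{16}$$

The last step has weight one in $[\cdot]$, so it satisfies $\|s\|^2=O(\theta)$. As $x^{K-1}$ is good, the first line of (13) follows.

Now apply (14) to $a_j$ and $b_j$. By (6), the two terms $\kappa_js_{a_j}s_{b_j}$ cancel exactly. What remains is $\eta^j$ times a sum of boundedly many products of components of $s$, with bounded coefficients. Each such product has $|[s_is_l]|\le E$. Therefore

$$w_{a_j}^K-w_{b_j}^K=O(\eta^j\theta).$$

On the other hand, (6) and the first line of (13) give

$$w_{a_j}-w_{b_j}=\eta^j\big(F_ja_j-G_jb_j+O(\theta)\big),\qquad w_{b_j}-w_h=a_jb_j-h^2+O(\eta).$$

So the second line of (13) holds at $x^K$. It holds at $x^{K-1}$ by the same argument, or trivially if $K=1$. Along the segment, the quadratics $a_jb_j-h^2$ and $F_ja_j-G_jb_j$ differ from their linear interpolants by $O(\|s\|^2)=O(\theta)$. ∎

Next we describe what the stages compute. Put $\xi_j=\log(b_j/h)$.

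**Lemma 5** At a symmetric point satisfying (13), the following hold.

(i) $\xi_1=-\frac12\log h+O(\theta)$. For all $j$, $|\xi_j|\le3$ and $1/50\le a_j,b_j\le50$.

(ii) If stages $j+1,\dots,j+T$ are amplifiers and $|\xi_j|\ge1/50$, then $\xi_{j+T}$ has the sign of $\xi_j$ and $|\xi_{j+T}|\ge3/2$.

(iii) Let stage $j$ be a fold. If $|\xi_{j-1}|\ge3/2$, then $\xi_j\ge1/50$. If $\xi_{j-1}=\log(3/2)$, then $\xi_j\le-1/50$.

**Proof** Under (13), $F_j$ and $G_j$ lie between absolute positive constants. Hence

$$a_j=h\exp(-\xi_j)+O(\theta),\qquad \xi_j=\tfrac12\log(F_j/G_j)+O(\theta). \tag{17}$$

This gives the formula for $\xi_1$. For $j>1$ write $\xi=\xi_{j-1}$, $y=\exp\xi$ and $\Lambda=8-1/h\in[6,7.5]$.

For an amplifier,

$$\frac{F_j}{G_j}=y^2\,\frac{1+\epsilon(y^{-2}-\Lambda y^{-1})}{1+\epsilon(y^2-\Lambda y)}+O(\theta).$$

Since $\theta+\epsilon^2\le2\omega\epsilon$, this gives

$$\xi_j=\xi+\epsilon\big\{(\Lambda-2\cosh\xi)\sinh\xi+O(\omega)\big\}.$$

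For small $\omega$, an amplifier thus changes $\xi$ by at most $0.1$. It moves $\xi$ toward zero when $2.5\le|\xi|\le3$, so it preserves $[-3,3]$. When $1/50\le|\xi|\le1.6$, we have $\Lambda-2\cosh\xi\ge0.8$, so it moves $\xi$ away from zero by at least $\epsilon/100$. Since $T\epsilon/100=2$, this proves (ii).

For a fold,

$$\xi_j=\tfrac12\log\varphi(y)+O(\theta),\qquad\varphi(y)=\frac{4/y+3y}{y+6}.$$

If $|\xi|\le3$, then $1/2\le\varphi(y)\le17$, so a fold also preserves $[-3,3]$. Induction on $j$ and (17) now give (i), because $2\exp3<41$.

Finally, $\varphi(y)\ge6/5$ is equivalent to $(3y-2)(3y-10)\ge0$, which holds for $|\xi|\ge3/2$. Also $\varphi(3/2)=43/45$. Since $\frac12\log(6/5)>0.09$ and $\frac12\log(43/45)<-0.022$, we obtain (iii). ∎

We can now prove the main result.

**Theorem 2** For problem (5) with $0<\nu\le\bar\nu$, let $x^0=e_n,x^1,\dots,x^K$ be generated by admissible steps. If $g(x^K)\le g(x^0)/2$, then $K\ge2^D$.

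**Proof** We may assume that $K$ is the first index with $\mu\le1/2$. The point $x^0$ is good. By induction, Lemmas 3, 4 and 5(i) show that $x^0,\dots,x^{K-1}$ are good. The constants in Lemma 4 depend only on the numerical bounds defining a good point, so they do not grow during the induction. Thus (13) holds on the whole polygonal path through $x^0,\dots,x^K$.

Say that a function on this path has $l$ *swings of height* $z$ if it is alternately at least $z$ and at most $-z$ at some $l+1$ successive points. Either sign may come first.

By Lemma 5(ii), $T$ amplifiers turn $l$ swings of height $1/50$ into $l$ swings of height $3/2$. During each of these, the value $\log(3/2)$ is attained, by continuity. So by Lemma 5(iii), the following fold has $2l$ swings of height $1/50$.

It remains to start the process. At $x^K$ we have $h^2\le1/2+O(\theta)$, so $\xi_1\ge1/50$ and $\xi_{T+1}\ge3/2$. At $x^0$ we have $\xi_{T+1}=0$. Hence $\xi_{T+1}$ passes through $\log(3/2)$, and the first fold has one swing of height $1/50$. After the remaining $D$ blocks, $\xi_J$ has $2^D$ swings.

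The linear function $b_J-h$ has the sign of $\xi_J$. It is monotone on each segment, so the path has at least $2^D$ segments. ∎

For the parameters of Liang et al. (2001), take $\bar\nu=10$ and any fixed $R\ge4$. Then PR converges, but needs $2^{\Omega(n)}$ iterations to halve the gap. The same holds for any bounded $\nu$ and fixed $\bar\sigma<1$, with $R$ large enough.

For $\nu=\sqrt n$, take $\bar\nu=CR^3D$. Theorem 1 gives $n\le\bar\nu^2$, so Theorem 2 applies and yields $2^{\Omega(\sqrt n)}$ iterations for fixed $R$.

The bounds of Deza et al. (2008) and Allamigeon et al. (2018) rest on the shape of the central path and its neighborhood. The next theorem shows that counting segments in the permitted region cannot prove Theorem 2.

**Theorem 3** For problem (5) with $\nu\ge1$, there is a polygonal path in $\Omega^0$ with $O(n^{1/3})$ segments from $e_n$ to a point with $\mu\le1/2$. All its points satisfy $p\le p(e_n)$ and $\|w/\mu-e_n\|_2\le1$.

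**Proof** Let $\tau$ decrease from 1 to $1/2$, and set all $h_i,a_j,b_j$ equal to $\tau$. Let $t$ be the piecewise linear interpolant of $\tau^2$ with mesh $\Delta=1/(2\lceil2n^{1/3}\rceil)$. Then $0\le t-\tau^2\le\Delta\min(\Delta,1-\tau)$.

Since $Qe_n+c=e_n$, the other products are $w_i=\tau^2+\tau(1-\tau)c_i$, with $0\le c_i\le\eta\le\Delta^2$. Thus all products lie in $[\tau^2,(1+z)\tau^2]$, where $z=4\Delta\min(\Delta,1-\tau)\le1/2$. Consequently

$$\sum_i\psi(w_i/\mu)\le\|w/\mu-e_n\|_2^2\le nz^2\le16n\Delta^3(1-\tau)\le1-\tau .$$

Also $\log(1/\mu)\ge2(1-\tau)-z\ge1-\tau$. So $p\le p(e_n)$ by (2). At $\tau=1/2$ we have $\mu\le1/2$. ∎

## LOWER BOUND IN FIXED DIMENSION

In the convex case, $H$ is nonsingular on all of $\Omega^0$. Our second example retains this property in full.

Let $r\ge1$ and $n=4r+2$. Let $a$ be the sum of the first $r$ variables and $b$ the sum of the next $r+1$. Call the remaining variables $t_1,\dots,t_{2r+1}$. For $\delta>0$, put

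$$f=ab+\delta(a+b)+\sum_it_i. \tag{18}$$

Here $\Omega^0$ is the whole positive orthant, and $H$ is positive definite on it by Lemma 2 with $Q_0=0$. Since $g\ge c^Tx$ and $c>0$, the origin is the only KKT point, and the level sets of $p$ are bounded by (2). By Lemma 1, PR converges to the origin from every starting point.

Let $x^0$ have equal components within each of the three groups, with

$$a=b=1,\qquad t_i=t^0=\frac1r\Big(1+\frac{2\nu+4}n\Big).$$

For small $\delta$, its products satisfy $\max_iw_i/\min_iw_i\le1+(4\nu+14)/n$. This ratio tends to one as $n$ grows, if $\nu=o(n)$.

**Theorem 4** Fix $r\ge1$, $\nu>0$ and $\underline\sigma\in(0,1]$. There is $C'>0$ such that the following holds for (18) and all sufficiently small $\delta$. Any sequence of steps from $x^0$ along (3), with $\sigma_k\in[\underline\sigma,1]$, $\lambda_k\ge0$, $x^{k+1}\in\Omega^0$ and $p(x^{k+1})\le p(x^k)$, needs at least $1/(C'\delta)$ steps to halve the gap.

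**Proof** In this proof, constants may depend on $r,\nu,\underline\sigma$, but not on $\delta$. By uniqueness of the direction, the components within each group remain equal. So an iterate is described by $(a,b,t)$.

At $x^0$ with $\delta=0$, we have $rg=\gamma+1$, and $w_i\le1/r$ in the first two groups. Hence there is a compact neighborhood $V$ of $(1,1,t^0)$ in the positive orthant on which, for all small $\delta$,

$$g>g(x^0)/2,\qquad 1-\gamma w_i/g\ge1/(2\gamma+2)\quad(i\le2r+1). \tag{19}$$

Consider a step $(s_a,s_b,s_t)$ from a point of $V$, and put $\ell=|s_a|+|s_b|$. Summing (3) over each of the first two groups gives

$$\begin{aligned}(b+\delta)s_a+as_b&=\lambda\big(r\sigma\mu-a(b+\delta)\big),\\ bs_a+(a+\delta)s_b&=\lambda\big((r+1)\sigma\mu-b(a+\delta)\big).\end{aligned}$$

Their difference is $\delta(s_b-s_a)=\lambda(\sigma\mu-\delta(b-a))$. Since $\sigma\mu$ is bounded away from zero, $\lambda=O(\delta\ell)$. It follows that $s_t=O(\delta\ell)$ and $bs_a+as_b=O(\delta\ell)$.

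The last relation and the positivity of $x^+$ give $\ell=O(1)$. For small $\delta$, it also gives

$$2ab\,s_as_b=(bs_a+as_b)^2-b^2s_a^2-a^2s_b^2\le-c_1\ell^2$$

with a constant $c_1>0$. In the first two groups, $s_i(Qs)_i$ equals $s_as_b/r$ or $s_as_b/(r+1)$. So by (4), for $i\le2r+1$,

$$\log(w_i/w_i^+)\ge1-w_i^+/w_i\ge c_2\ell^2-O(\delta\ell),\qquad c_2>0.$$

In the third group, $\log(w_i/w_i^+)=O(\delta\ell)$.

Jensen's inequality gives $\log(g^+/g)\ge\sum_i(w_i/g)\log(w_i^+/w_i)$. Together with (19), this yields

$$0\ge p(x^+)-p(x)\ge\sum_i\Big(1-\frac{\gamma w_i}g\Big)\log\frac{w_i}{w_i^+}\ge c_3\ell^2-O(\delta\ell),\qquad c_3>0.$$

Hence $\ell=O(\delta)$ and $\lambda=O(\delta^2)$. Every step from $V$ thus moves the point by $O(\delta)$, and by (19) the gap cannot be halved inside $V$. ∎

With $r=1$ and $\delta=2^{-L}$, this is a bound of order $2^L$ in six variables. It applies to the centering rule of Liang et al. (2001), because all steps from $V$ have $\lambda<1$, so that $\sigma_k$ remains $1/2$. It also applies to the choice $\gamma=n+\sqrt n$, $\sigma=n/\gamma$, even with exact line search.

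We close with three comments on the scope of the results.

1. The nonsingularity, descent and boundedness used by Liang et al. (2001) cannot by themselves give a polynomial iteration bound for PR, and changing the line search does not help.

2. Both examples are easy to solve by inspection. The bounds concern the unmodified direction (3), and do not apply to methods that regularize $H$ or use a trust region. Theorem 2 gives no growing bound when $\gamma-n$ is proportional to $n$.

3. Theorem 2 allows vanishing centering and starts exactly on the path, while Theorem 4 has nonsingularity on all of $\Omega^0$. We have not determined whether one example can have all three features.
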